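\documentclass{article}
\usepackage[left=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usetikzlibrary{arrows.meta}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Jb}{J_{\mathrm{best}}}
\newcommand{\Jw}{J_{\mathrm{worst}}}

\title{\LARGE\bf The Exact Cost of Undifferentiated Pricing in Homogeneous Traffic Networks with Mixed Vehicle Autonomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
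Autonomous vehicles can use less road capacity than human--driven ones. Mehr and Horowitz showed that if the ratio $\mu$ between the two is the same on all links, then prices that distinguish the two classes make every equilibrium socially optimal. They also gave a three--node network in which undifferentiated prices miss the optimum by about one percent. In this work, we determine how much undifferentiated prices can lose. For networks with a common ratio $\mu<1$ and BPR delays of degree at most $\beta$, we find a constant $\rho(\mu,\beta)$ such that some undifferentiated prices keep \emph{every} equilibrium within a factor $\rho$ of the minimum social delay. The prices are obtained by convex programming. No smaller constant is possible even for the \emph{best} equilibrium, and the worst case occurs on the graph of Mehr and Horowitz. For $\mu=1/3$, the constant is about $1.432$ for affine delays and $2.074$ for quartic delays. Then, we prove that among strongly connected graphs, the worst--case factor at the best equilibrium is $\rho$ if the graph contains a subdivision of theirs and is $1$ otherwise. The guarantee $\rho$ extends, up to an arbitrarily small error, to finitely many user types with arbitrary values of time and link--independent ratios in $[\mu,1]$. Finally, for two classes whose ratio varies among links within $[\mu,1]$, we determine the worst--case factor at the best equilibrium up to an absolute constant.
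\end{abstract}

\section{Introduction}\label{sec:intro}
Human--driven and autonomous vehicles are expected to share roads for a long time. Since autonomous vehicles can travel with shorter headways, they may double or triple the capacity of a road~\cite{lioris}. The delay on a link then depends on the composition of its traffic as well as on its volume~\cite{lcp17}. Selfish route choice leads to Wardrop equilibria~\cite{wardrop}, whose total delay is usually not minimal, and the classical remedy is to charge each vehicle for the delay that it imposes on others~\cite{bmw}. Under mixed autonomy, this charge depends on the class of the vehicle.

Mehr and Horowitz~\cite{mh} studied such prices for Bureau of Public Roads (BPR) delays. Call a network \emph{homogeneous} if an autonomous vehicle uses the same fraction $\mu$ of the capacity of a human--driven one on every link. They proved that in homogeneous networks, class--specific prices make all equilibria optimal. However, such prices require the operator to identify the class of each vehicle, and they raise concerns about privacy and fairness~\cite{lp21}. Mehr and Horowitz therefore asked whether \emph{undifferentiated} prices, which are equal for the two classes, are enough. They answered with a numerical example on three nodes, with $\mu=1/3$ and affine delays, in which the best equilibrium that such prices induce has $1.011$ times the minimum social delay. An operator who must decide whether differentiation is worth its cost needs to know how large this factor can be, and on which networks it exceeds one.

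Later work gave partial answers. Lazar, Coogan and Pedarsani~\cite{lcp19} showed that at the worst equilibrium, the loss can grow linearly in the largest ratio $k$ between the congestion effects of two classes (see also~\cite{lp20}). Their example is not homogeneous: on one of its links, autonomous vehicles are the more congesting class. For affine delays, and without assuming homogeneity, Lazar and Pedarsani~\cite{lp21} gave undifferentiated prices under which all equilibria are within a factor $4k^2/(3k+1)$ of the optimum. This is $3.6$ for $k=3$. They also examined a homogeneous two--link network in which two particular choices of prices leave a loss of order $\sqrt k$ at the worst equilibrium. In homogeneous networks, a guarantee of $1/\mu$ is immediate, because undifferentiated prices can minimize the delay weighted by capacity use. A similar comparison is known for users with different values of time~\cite{gy}.

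In this paper, we settle the question for homogeneous networks, for every $\mu$ and every degree $\beta$ of the delays. We find the exact worst--case factor $\rho(\mu,\beta)$, which is of order $\mu^{-\beta/(\beta+1)}$. It is the same whether the operator may select the equilibrium or must guard against all of them. Moreover, the graph of Mehr and Horowitz is the worst of all networks for this problem, just as Pigou's network is for the price of anarchy~\cite{rough}. The prices that attain the bound come from five convex programs, so the nonconvex social optimum never has to be computed. The main step is to construct two price vectors, the second from an equilibrium of the first, that cannot both perform badly.

We then prove that among strongly connected graphs, the same three--node graph is the only obstruction. If no subdivision of it is present, arbitrarily small differentiation makes all equilibria of a homogeneous network optimal. If one is present, some instances approach the full loss $\rho$ even with small differentiation. Small differentiation was known to suffice on parallel links with affine delays~\cite{lp21}. Finally, we relax the assumptions. For users with different values of time, a case left open in~\cite{mh}, we show that class--specific prices still make all equilibria of a homogeneous network optimal, and that undifferentiated prices come arbitrarily close to the guarantee $\rho$. For networks that are not homogeneous, we find the order of the loss at the best equilibrium, but not its exact value.

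The model is given in Section~\ref{sec:model}, and the known results that we use are collected in Section~\ref{sec:prior}. Section~\ref{sec:undiff} determines the cost of undifferentiated pricing. Section~\ref{sec:top} treats network topology, and Section~\ref{sec:het} treats heterogeneous users and networks. Section~\ref{sec:concl} lists open questions.

\section{Nonatomic Routing Games}\label{sec:model}
We use the model of~\cite{mh}. A network $G=(\NN,\LL,\WW)$ consists of a finite directed graph without loops, with nodes $\NN$ and links $\LL$, and a set $\WW$ of origin--destination (O/D) pairs. Each pair $w$ has a nonempty set $\PP_w$ of all simple paths joining it, and demands $r_w^h,r_w^a\ge0$ of human--driven and autonomous vehicles. The total demand is positive. A feasible flow $f$ distributes each demand over $\PP_w$. We write $\FF$ for the polytope of feasible flows and $f_l^h,f_l^a$ for the link flows. The delay of link $l$ is
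\begin{equation}\label{eq:bpr}
e_l=a_l+\gamma_l\left(\frac{f_l^h}{m_l}+\frac{f_l^a}{M_l}\right)^{\beta_l},
\end{equation}
where $a_l,\gamma_l>0$, $0<m_l\le M_l$, and $\beta_l$ is a positive integer. Throughout, $\beta$ is an integer with $\beta_l\le\beta$ for all $l$. The \emph{social delay} is $J(f)=\sum_l(f_l^h+f_l^a)e_l$. Its minimum over $\FF$ is $J^*$, and $f^*$ denotes a minimizer.

Given prices $\tau=(\tau_l^h,\tau_l^a)_{l\in\LL}\ge0$, the two classes face the link costs $e_l+\tau_l^h$ and $e_l+\tau_l^a$. A feasible flow is an \emph{equilibrium} if each class uses only its cheapest paths in each O/D pair. Let $\EE(\tau)$ be the set of equilibria. The prices are \emph{undifferentiated} if $\tau_l^h=\tau_l^a$ for all $l$.

\begin{definition}
With $\tau$ ranging over undifferentiated prices, let
\[
\Jb=\inf_\tau\min_{f\in\EE(\tau)}J(f),\qquad \Jw=\inf_\tau\max_{f\in\EE(\tau)}J(f).
\]
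\end{definition}

\noindent Thus $J^*\le\Jb\le\Jw$. The example in~\cite{mh} computes $\Jb$.

The \emph{degree of capacity asymmetry} of link $l$ is $\mu_l=m_l/M_l$. The network is \emph{homogeneous} with degree $\mu\in(0,1)$ if $\mu_l=\mu$ for all $l$. In that case, we measure flows by the capacity that they use, and put
\[
k=1/\mu,\qquad u_l=f_l^h,\qquad v_l=\mu f_l^a,\qquad z_l=u_l+v_l,\qquad x_l=u_l+kv_l .
\]
Here $z_l$ is the \emph{load} of the link, and $x_l$ is its number of vehicles. With $g_l=\gamma_l/m_l^{\beta_l}$, the delay is $e_l(z_l)=a_l+g_lz_l^{\beta_l}$, and
\begin{equation}\label{eq:J}
J(f)=\sum_{l\in\LL}\big[a_l\psi_0(u_l,v_l)+g_l\psi_{\beta_l}(u_l,v_l)\big],\qquad \psi_j(u,v):=(u+kv)(u+v)^j .
\end{equation}
A dot denotes the inner product of two vectors indexed by links.

\section{Prior Work}\label{sec:prior}
We need three known facts. The first was derived in~\cite{mh} from~\cite{ak}.

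\begin{proposition}\label{prop:unique}
In a homogeneous network, for any prices $\tau$, the set $\EE(\tau)$ is nonempty, compact and convex, and all its members have the same loads $z$.
\end{proposition}
\begin{proof}
Let $V(z)=\sum_l\int_0^{z_l}e_l(t)\,dt$, as in~\cite{bmw}. The equilibrium conditions are the optimality conditions for minimizing the convex function $V(z)+\tau^h\cdot u+\tau^a\cdot v$ over $\FF$, and $V$ is strictly convex in $z$.
\end{proof}

\begin{proposition}[{\cite[Theorem 1 and Appendix A]{mh}}]\label{prop:mh}
In a homogeneous network, let $\tau_l^{h*}=x_l^*e_l'(z_l^*)$ and $\tau_l^{a*}=\mu\tau_l^{h*}$. Then $f^*\in\EE(\tau^*)$, and every member of $\EE(\tau^*)$ has social delay $J^*$.
\end{proposition}

The third fact is the duality argument that Fleischer, Jain and Mahdian~\cite{fjm}, Karakostas and Kolliopoulos~\cite{kk}, and Yang and Huang~\cite{yh} used for users with different values of time. It does not require homogeneity.

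\begin{proposition}\label{prop:lp}
Fix $\nu>0$ and $f^0\in\FF$, and let $y_l(f)=f_l^h+\nu f_l^a$. Let $\tilde f$ minimize $\sum_ly_l(f)$ over all $f\in\FF$ with $y(f)\le y(f^0)$. Then every $f\in\FF$ with $y(f)=y(\tilde f)$ is an equilibrium for some undifferentiated prices.
\end{proposition}
\begin{proof}
Let $\pi\ge0$ be optimal multipliers of the constraints $y(f)\le y(f^0)$, and put $d_l=1+\pi_l$. Then $\tilde f$ minimizes $d\cdot y$ over $\FF$, and hence so does $f$. Thus both classes in $f$ use only shortest paths for the lengths $d$. Take $\tau_l=Kd_l-e_l(f)$ with $K=\max_le_l(f)/d_l$.
\end{proof}

\section{Undifferentiated Prices}\label{sec:undiff}
All networks in this section are homogeneous with degree $\mu=1/k$. We first define the constant $\rho$ and show by an example that a loss of $\rho$ cannot be avoided. We then prove that no network loses more.

Let $\kappa=\max_{0\le z\le1}z(1-z^\beta)=\beta(\beta+1)^{-1-1/\beta}$. For $u\ge0$, let
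\[
S(u)=\max_{0\le z\le1}\big(kz-(k-1)u\big)(1-z^\beta),\qquad H(u)=\max\{\kappa,S(u)\}.
\]
The function $S$ is nonnegative, convex, nonincreasing and $(k-1)$--Lipschitz. Moreover, $H(0)=k\kappa$, and $H(u)=\kappa$ for $u\ge1$.

\begin{definition}
The constant $\rho=\rho(\mu,\beta)$ is the solution $\rho>1$ of
\begin{equation}\label{eq:rho}
\min_{u\ge0}\big[(\rho-1)u+H(u)\big]=k\kappa\,\rho^{-1/\beta}.
\end{equation}
We fix a minimizer $\bar u\in[0,1]$ and write $\theta=\rho^{1/\beta}$.
\end{definition}

\noindent The solution exists and is unique. Indeed, the left side of~\eqref{eq:rho} is continuous and nondecreasing in $\rho$ and equals $\kappa$ at $\rho=1$, while the right side decreases strictly from $k\kappa$ to $0$. We show in Appendix~\ref{sec:app} that
\begin{equation}\label{eq:order}
(\kappa/\mu)^{\beta/(\beta+1)}\le\rho(\mu,\beta)\le(1/\mu)^{\beta/(\beta+1)},
\end{equation}
and that for affine delays
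\begin{equation}\label{eq:affine}
\rho(\mu,1)=\frac{3\sqrt k-1+\sqrt{(3\sqrt k-1)^2+16k(k+\sqrt k)}}{8\sqrt k}.
\end{equation}
Some rounded values of $\rho$ are as follows.
\begin{center}
\begin{tabular}{c|ccc}
 & $\mu=4/5$ & $\mu=1/2$ & $\mu=1/3$\\\hline
$\beta=1$ & 1.076 & 1.254 & 1.432\\
$\beta=4$ & 1.160 & 1.584 & 2.074
\end{tabular}
\end{center}

\subsection{A Worst--Case Network}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=Stealth,thick]
\node[circle,draw] (O) at (0,0) {O};
\node[circle,draw] (B) at (3.5,1.2) {B};
\node[circle,draw] (C) at (3.5,-1.2) {C};
\draw[->] (O) -- node[above] {$1$} (B);
\draw[->] (O) -- node[below] {$2$} (C);
\draw[->] (B) to[bend right=25] node[left] {$3$} (C);
\draw[->] (C) to[bend right=25] node[right] {$4$} (B);
\end{tikzpicture}
\caption{The graph of Mehr and Horowitz~\cite{mh}.}
\label{fig:net}
\end{figure}

\begin{example}\label{ex:lower}
Let $\bar v=(\rho(\beta+1))^{-1/\beta}$. Then $k\bar v-\rho k\bar v^{\beta+1}=k\kappa/\theta$, so~\eqref{eq:rho} can be written as
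\begin{equation}\label{eq:ratio}
\bar u+k\bar v-H(\bar u)=\rho\,(\bar u+k\bar v^{\beta+1}).
\end{equation}
In Figure~\ref{fig:net}, let $\bar u$ human--driven vehicles travel from O to B, and let $k\bar v$ autonomous vehicles travel from O to C. For small $\varepsilon>0$, take
\[
e_1(z)=\varepsilon+z^\beta,\qquad e_2(z)=1+\varepsilon z,\qquad e_3(z)=e_4(z)=\varepsilon+\varepsilon z.
\]
Sending both classes along their two--link paths shows that $J^*\le\bar u+k\bar v^{\beta+1}+O(\varepsilon)$.

Now consider any equilibrium under any undifferentiated prices, and let $s=u_1$ and $t=v_1$. If $t>0$, then link~1 is strictly cheaper than link~2. If $s<\bar u$, then link~2 is strictly cheaper than link~1. Hence $t=0$ or $s=\bar u$. Counting only the delay on links 1 and 2 gives
\[
J\ge\bar u+k\bar v-(s+kt)\big(1-(s+t)^\beta\big).
\]
The last product is at most $\kappa$ if $t=0$. It is always at most $S(s)$, because $s+kt=k(s+t)-(k-1)s$. In both cases it is therefore at most $H(\bar u)$. By~\eqref{eq:ratio}, $\liminf_{\varepsilon\to0}\Jb/J^*\ge\rho$.
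\end{example}

\subsection{General Networks}

\begin{theorem}\label{thm:main}
In every homogeneous network with degree $\mu$ and delays~\eqref{eq:bpr} with $\beta_l\le\beta$, and for all demands, there are undifferentiated prices $\tau$ such that
\[
J(f)\le\rho(\mu,\beta)\,J^*\qquad\text{for every }f\in\EE(\tau).
\]
Over all such instances, the suprema of $\Jb/J^*$ and of $\Jw/J^*$ both equal $\rho(\mu,\beta)$.
\end{theorem}

Proposition~\ref{prop:lp} lets us bound a weighted flow $u+\eta v$ at one equilibrium. Other equilibria have the same loads but a different composition, so they may violate the bound. The first lemma shows that we can arrange for the \emph{worst} equilibrium to obey it.

\begin{lemma}\label{lem:cap}
Let $\eta>1$ and $f^0\in\FF$. There are undifferentiated prices $\tau$ and a flow $f$ that maximizes $J$ over $\EE(\tau)$, such that $u_l+\eta v_l\le u_l^0+\eta v_l^0$ for every link $l$.
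\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:lp} with $y=u+\eta v$, that is, with $\nu=\eta\mu$. Among the feasible flows with $y(f)=y(\tilde f)$, choose $f$ to minimize $V(z)$. Let $\tau$ be undifferentiated prices with $f\in\EE(\tau)$, and let $e$ be the vector of delays at $f$.

Take any $f'\in\EE(\tau)$. By Proposition~\ref{prop:unique}, its link flows are $u'=u-\Delta$ and $v'=v+\Delta$ for some vector $\Delta$. Hence
\[
J(f')-J(f)=(k-1)\,e\cdot\Delta.
\]
Form a third flow whose human--driven part is $f'^h$ and whose autonomous part is $(1-1/\eta)f^a+(1/\eta)f'^a$. It is feasible, and its link flows are $(u-\Delta,\,v+\Delta/\eta)$. So it has the same vector $y$ as $f$, and its loads are $z-(1-1/\eta)\Delta$. The gradient of $V$ at $z$ is $e$, so the choice of $f$ gives $-(1-1/\eta)\,e\cdot\Delta\ge0$. Thus $J(f')\le J(f)$.
\end{proof}

We will apply Lemma~\ref{lem:cap} twice. The parameters come from the optimality conditions of~\eqref{eq:rho}, and are supplied by the next lemma, which is proved in Appendix~\ref{sec:app}.

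\begin{lemma}\label{lem:const}
There are $\zeta\in(0,1)$, $q_1\ge0$ and $q_2>0$ with $q_1+q_2=1$ such that the numbers
\[
A=\zeta^\beta+k(1-\zeta^\beta)\in(1,k),\qquad D=k\zeta(1-\zeta^\beta)/\kappa
\]
satisfy
\begin{equation}\label{eq:const}
q_1+q_2A=\rho,\qquad q_1+q_2D=k/\theta,\qquad q_1(D-1)\le A\le D.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of Example~\ref{ex:lower}, only the first assertion needs proof.

\emph{Construction of the prices.} Let $\varphi_j(u,v)=(u+k^{1/(j+1)}v)^{j+1}$. H\"older's inequality gives $\varphi_j\le\psi_j$ for $u,v\ge0$. Replacing each $\psi_j$ by $\varphi_j$ in~\eqref{eq:J} therefore defines a convex function $\hat J\le J$. Let $f^0$ minimize $\hat J$ over $\FF$, so that $\hat J(f^0)\le J^*$. Put $\lambda=q_1(D-1)/A\in[0,1]$.
\begin{enumerate}
\item Apply Lemma~\ref{lem:cap} with $\eta=\theta$ to $f^0$. Call the result $(\tau^{(1)},f^{(1)})$.
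\item Form the flow whose human--driven part is that of $(1-\lambda)f^0+\lambda f^{(1)}$ and whose autonomous part is that of $f^0$. Apply Lemma~\ref{lem:cap} with $\eta=k/A$ to this flow. Call the result $(\tau^{(2)},f^{(2)})$.
\end{enumerate}
On each link, dropping the index $l$, we have
\begin{subequations}\label{eq:caps}
\begin{align}
u^{(1)}+\theta v^{(1)}&\le Y:=u^0+\theta v^0,\label{eq:cap1}\\
Au^{(2)}+kv^{(2)}&\le Z:=A\big((1-\lambda)u^0+\lambda u^{(1)}\big)+kv^0.\label{eq:cap2}
\end{align}
\end{subequations}
We claim that any nonnegative numbers satisfying~\eqref{eq:caps} also satisfy
\begin{equation}\label{eq:key}
q_1\psi_j(u^{(1)},v^{(1)})+q_2\psi_j(u^{(2)},v^{(2)})\le\rho\,\varphi_j(u^0,v^0),\qquad 0\le j\le\beta.
\end{equation}
Multiplying by $a_l$ or $g_l$ and summing then gives $q_1J(f^{(1)})+q_2J(f^{(2)})\le\rho\hat J(f^0)\le\rho J^*$. So $J(f^{(i)})\le\rho J^*$ for some $i$. Since $f^{(i)}$ is a worst equilibrium for $\tau^{(i)}$, the theorem follows. It remains to prove~\eqref{eq:key}.

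\emph{The first flow.} By~\eqref{eq:cap1}, there is $s\in[0,1]$ with $u^{(1)}=(1-s)Y$ and $v^{(1)}\le sY/\theta$. Put $\delta=s(D-1)\ge0$. By~\eqref{eq:const}, $k/\theta=1+q_2(D-1)$, so $u^{(1)}+kv^{(1)}\le(1+q_2\delta)Y$. Also $u^{(1)}+v^{(1)}\le Y$. Hence
\begin{equation}\label{eq:first}
\psi_j(u^{(1)},v^{(1)})\le(1+q_2\delta)\,Y^{j+1}.
\end{equation}
Substituting $A\lambda=q_1(D-1)$ and $k=\theta\big(D-q_1(D-1)\big)$ in the definition of $Z$ gives
\begin{equation}\label{eq:Z}
Z=(A-q_1\delta)\,u^0+\theta\,(D-q_1\delta)\,v^0.
\end{equation}
By~\eqref{eq:const}, both $A-q_1\delta$ and $D-q_1\delta$ lie in $[0,D]$.

\emph{The second flow.} For $u,v\ge0$, write $x=u+kv$, $z=u+v$ and $y=Au+kv$. Then $x\le y$ and $y=\zeta^\beta x+k(1-\zeta^\beta)z$. Apply the arithmetic--geometric mean inequality to $\zeta^\beta x$ and $\beta$ copies of $k(1-\zeta^\beta)z/\beta$. This yields
\[
y^{\beta+1}\ge\frac{(\beta+1)^{\beta+1}}{\beta^\beta}\,\zeta^\beta k^\beta(1-\zeta^\beta)^\beta\,xz^\beta=D^\beta xz^\beta .
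\]
Therefore $xz^j=x^{1-j/\beta}(xz^\beta)^{j/\beta}\le y^{j+1}/D^j$. By~\eqref{eq:cap2},
\begin{equation}\label{eq:second}
\psi_j(u^{(2)},v^{(2)})\le Z^{j+1}/D^j.
\end{equation}

\emph{Combining the two flows.} By~\eqref{eq:first} and~\eqref{eq:second}, the left side of~\eqref{eq:key} is at most
\[
\Phi(u^0,v^0):=q_1(1+q_2\delta)\,Y^{j+1}+q_2Z^{j+1}/D^j.
\]
Hold $\delta$ fixed, and regard $Y$ and $Z$ as the linear forms in $(u^0,v^0)$ given by~\eqref{eq:cap1} and~\eqref{eq:Z}. Their coefficients are nonnegative and $Z\le DY$. Thus $\Phi\le[q_1(1+q_2\delta)Y+q_2Z]\,Y^j$. The terms in $\delta$ cancel in the bracket, and~\eqref{eq:const} gives
\[
\Phi(1,0)\le q_1+q_2A=\rho,\qquad \Phi(0,1)\le(q_1+q_2D)\,\theta^{j+1}=k\theta^j\le k\rho.
\]
Finally, $\Phi^{1/(j+1)}$ is a weighted $\ell_{j+1}$ seminorm of $(Y,Z)$. By the triangle inequality,
\[
\Phi(u^0,v^0)^{1/(j+1)}\le u^0\rho^{1/(j+1)}+v^0(k\rho)^{1/(j+1)}=\big(\rho\,\varphi_j(u^0,v^0)\big)^{1/(j+1)}.
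\]
This proves~\eqref{eq:key}.
\end{proof}

\begin{remark}
The construction does not use $f^*$. It solves one convex program for $f^0$, and each use of Lemma~\ref{lem:cap} solves one linear and one convex program. Written in terms of the link flows of each class and O/D pair, all five programs have polynomial size. Their solutions decompose into simple paths, since removing a circulation decreases both $\hat J$ and $\sum_ly_l$.
\end{remark}

\section{Network Topology}\label{sec:top}
We next ask on which graphs the loss occurs. We say that a graph \emph{contains Figure~\ref{fig:net}} if it contains a subdivision of that graph. This means that there are a simple directed cycle $\Gamma$, a node O outside $\Gamma$, and two simple paths from O that share only O and meet $\Gamma$ exactly at their last nodes B and C. The same configuration characterizes irreducible control flow graphs in the theory of compilers~\cite{hu}. We call prices \emph{$\delta$--differentiated} if $|\tau_l^h-\tau_l^a|\le\delta$ for all $l$.

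\begin{theorem}\label{thm:top}
Fix $\mu$, $\beta$ and a strongly connected graph. Consider all choices of O/D pairs, demands and delays~\eqref{eq:bpr} on this graph with homogeneous degree $\mu$ and $\beta_l\le\beta$.
\begin{enumerate}
\item[(a)] If the graph does not contain Figure~\ref{fig:net}, then every instance has $\Jb=J^*$. Moreover, for every $\delta>0$, it has $\delta$--differentiated prices under which all equilibria have social delay $J^*$.
\item[(b)] If the graph contains Figure~\ref{fig:net}, then for every $\rho'<\rho(\mu,\beta)$ there are an instance and a $\delta>0$ such that all equilibria under all $\delta$--differentiated prices have social delay at least $\rho'J^*$.
\end{enumerate}
\end{theorem}

The proof uses the following lemma. Its backward links are the back edges of reducible flow graphs. Graphs whose directed cycles can all be given the same length are studied in~\cite{bcs}.

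\begin{lemma}\label{lem:len}
A strongly connected graph that does not contain Figure~\ref{fig:net} has link lengths $d_l>0$ for which any two simple paths with the same origin and destination have equal length.
\end{lemma}
\begin{proof}
Fix a node $n$ and a simple cycle $\Gamma$. All paths from $n$ that meet $\Gamma$ first meet it at the same node, which we call the \emph{entry}. Otherwise, take two simple paths that stop on first meeting $\Gamma$ and end at different nodes. Let O be the last node of one path that lies on the other. The parts of the two paths from O onward, together with $\Gamma$, form Figure~\ref{fig:net}.

Call a link $(i,j)$ \emph{backward for $n$} if every path from $n$ to $i$ contains $j$. The link of $\Gamma$ that ends at the entry is backward for $n$. No other link $(i,j)$ of $\Gamma$ is, since one can reach $i$ without visiting $j$ by going to the entry and following $\Gamma$. Let $d_l$ be the number of nodes for which $l$ is backward. Then every simple cycle has length $|\NN|$. Also $d_l\ge1$, since $(i,j)$ is backward for $j$.

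Suppose that two simple paths $p,p'$ from $i$ to $j$ have different lengths, and choose such a pair with the fewest links. They share no inner node, since cutting both at such a node would give a smaller pair. Follow a simple path from $j$ to $i$ until it first returns to $p\cup p'$, at a node $n$. If $n=i$, this return path closes both $p$ and $p'$ into simple cycles, so their lengths are equal. Otherwise $n$ is an inner node of, say, $p$. The return path and the part of $p$ from $n$ to $j$ then form a simple cycle, which $p$ first meets at $n$ and $p'$ first meets at $j$. This contradicts the uniqueness of the entry from $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
(a) Take $d$ from Lemma~\ref{lem:len} and $\tau^*$ from Proposition~\ref{prop:mh}, and let $e^*$ be the delays at $f^*$. Choose $K$ with $Kd\ge e^*$. For $\varepsilon\ge0$ and each class $c\in\{h,a\}$, put
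\[
\tau^c=Kd-e^*+\varepsilon(e^*+\tau^{c*}).
\]
At the delays $e^*$, the cost of a path for class $c$ is a constant of its O/D pair plus $\varepsilon$ times its cost under $\tau^*$. So $f^*\in\EE(\tau)$, and $\varepsilon=0$ gives $\Jb=J^*$. By Proposition~\ref{prop:unique}, every member of $\EE(\tau)$ has the delays $e^*$. If $\varepsilon>0$, it therefore belongs to $\EE(\tau^*)$ and has social delay $J^*$. For small $\varepsilon$, the prices are $\delta$--differentiated.

(b) Let $p_1,\dots,p_4$ be the paths that replace links $1,\dots,4$ in the subdivision. Use the demands of Example~\ref{ex:lower}. Give one link of $p_1$ the delay $\varepsilon+z^\beta$, one link of $p_2$ the delay $1+\varepsilon z$, all other links of the subdivision the delay $\varepsilon+\varepsilon z$, and all remaining links the delay $k+z$. As before, $J^*\le\bar u+k\bar v^{\beta+1}+O(\varepsilon)$.

Let $\delta=\varepsilon/|\LL|$, and consider an equilibrium under $\delta$--differentiated prices. It cannot have both human--driven flow on $p_2p_4$ and autonomous flow on $p_1p_3$. Indeed, comparing these paths with $p_1$ and $p_2$, respectively, and adding the two inequalities would give $2\varepsilon\le\delta|\LL|$. Let $s$ be the human--driven flow on the path $p_1$, and let $kt$ be the autonomous flow on the path $p_1p_3$. All other paths have delay at least $1$. If $t=0$, then $J\ge\bar u+k\bar v-\kappa$. If $t>0$, the other human--driven vehicles use links outside the subdivision and have delay at least $k$. Since $S$ is $(k-1)$--Lipschitz,
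\[
J\ge\bar u+k\bar v-S(s)+(k-1)(\bar u-s)\ge\bar u+k\bar v-S(\bar u).
\]
In both cases,~\eqref{eq:ratio} gives $J\ge\rho'J^*$ once $\varepsilon$ is small.
\end{proof}

\begin{remark}
If every road is two--way, case (b) holds as soon as the roads contain a cycle through three or more nodes. The conclusion of (a) also holds for acyclic graphs: number the nodes in topological order and take $d_{(i,j)}=j-i$. The statement about all equilibria does need $\delta>0$. To see this, merge B and C in Example~\ref{ex:lower}, which leaves two parallel links. Exchanging autonomous load on link~1 with human--driven load on link~2 preserves an equilibrium. So some equilibrium has $t=0$ or $s=\bar u$, and $\Jw/J^*\to\rho$.
\end{remark}

\section{Heterogeneous Users and Networks}\label{sec:het}

\subsection{Heterogeneous Users}
We now allow finitely many user types $i$. Type $i$ has its own demands and a value of time $\alpha_i>0$, so its cost on link $l$ is $\alpha_ie_l+\tau_l^i$. Its vehicles use $\mu_i\in[\mu,1]$ units of capacity on every link, which allows for intermediate levels of autonomy. Thus $z_l=\sum_i\mu_if_l^i$ and $x_l=\sum_if_l^i$. As before, $e_l=a_l+g_lz_l^{\beta_l}$ with $\beta_l\le\beta$, and $J=x\cdot e$. Equilibria are the minimizers of $V(z)+\sum_i(\mu_i/\alpha_i)\,\tau^i\cdot f^i$, so Proposition~\ref{prop:unique} remains valid.

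\begin{theorem}\label{thm:users}
In this model, the following hold.
\begin{enumerate}
\item[(a)] There are prices $\tau_l^i\ge0$, depending on the type $i$ only through $\mu_i$, under which all equilibria have social delay $J^*$.
\item[(b)] $\Jw\le\rho(\mu,\beta)J^*$. That is, for every $\varepsilon>0$, there are undifferentiated prices under which all equilibria have social delay at most $(\rho+\varepsilon)J^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $n_l^i=e_l^*+\mu_ix_l^*e_l'(z_l^*)>0$ be the marginal social delay of type $i$ at $f^*$. Let $Q$ be the set of feasible flows in which each type $i$ uses only shortest paths for the lengths $n^i$. First--order optimality gives $f^*\in Q$. Let $\tilde f$ minimize $\sum_i\mu_i\alpha_i\,e^*\cdot f^i$ over the flows in $Q$ with $z=z^*$, and let $\pi\in\mathbb R^{\LL}$ be optimal multipliers of these equations. Then $\tilde f$ minimizes $\sum_i\mu_i(\alpha_ie^*+\pi)\cdot f^i$ over $Q$. So each path used by type $i$ is shortest for $\alpha_ie^*+\pi$ among the $n^i$--shortest paths of its O/D pair.

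Put $\tau^i=Kn^i+\pi$. For large $K$, these prices are nonnegative, and at the delays $e^*$ every cheapest path of type $i$ is $n^i$--shortest. Hence $\tilde f$ is an equilibrium. Every equilibrium $f$ then has $z=z^*$, and so lies in $Q$. The sum $\sum_in^i\cdot f^i$ is constant on $Q$, and when $z=z^*$ it equals $J(f)+\sum_lx_l^*e_l'(z_l^*)z_l^*$. Thus $J(f)=J(f^*)$.

(b) We first prove a substitute for Lemma~\ref{lem:cap}: if $y_l(f)=\sum_ib_if_l^i$ with all $b_i>0$, and $f^0\in\FF$, then
\begin{equation}\label{eq:weak}
\text{there is $f\in\FF$ with }y(f)\le y(f^0)\text{ and }J(f)\ge\Jw.
\end{equation}
As in~\cite{cdr}, we use a fixed point in the space of prices. Fix $K>0$. Consider the pairs $(\tau,f)$ in which $\tau\in[0,K]^{\LL}$ is an undifferentiated price vector and $f$ is a worst equilibrium for $\tau$. Take the closure of this set, and let $W(\tau)$ be the convex hull of its section at $\tau$. The correspondence $W$ has nonempty convex values and, by Carath\'eodory's theorem, a closed graph. Limits of equilibria are equilibria, $\EE(\tau)$ is convex, and $J$ is linear on $\EE(\tau)$ because the delays are constant there. Hence $W(\tau)\subseteq\EE(\tau)$, and $J\ge\Jw$ on $W(\tau)$.

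By Kakutani's theorem, there is a pair with $f\in W(\tau)$ in which $\tau$ maximizes $\tau\cdot(y(f)-y(f^0))$ over $[0,K]^{\LL}$. The equilibrium conditions give $(\alpha_ie(f)+\tau)\cdot(f^i-f^{0,i})\le0$ for each $i$. Multiplying by $b_i$ and summing, we obtain
\[
K\sum_l\max\{0,\,y_l(f)-y_l(f^0)\}=\tau\cdot\big(y(f)-y(f^0)\big)\le\sum_ib_i\alpha_i\,e(f)\cdot f^{0,i}.
\]
The right side is bounded independently of $K$. Any limit point of these flows as $K\to\infty$ satisfies~\eqref{eq:weak}.

Now let $\omega_i=(\mu_i-\mu)/(1-\mu)\in[0,1]$, and define
\[
u_l=\sum_i\omega_if_l^i,\qquad v_l=\mu\sum_i(1-\omega_i)f_l^i.
\]
Then $z=u+v$ and $x=u+kv$, so~\eqref{eq:J} still holds. Take $f^0=f^*$. Applying~\eqref{eq:weak} with $y=u+\theta v$ gives a flow $f^{(1)}$ satisfying~\eqref{eq:cap1}. Next, route each type $i$ according to $(1-\lambda_i)f^0+\lambda_if^{(1)}$, where
\[
\lambda_i=\frac{\lambda A\omega_i}{A\omega_i+1-\omega_i}\in[0,1].
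\]
For this feasible flow, $Au+kv$ equals the right side of~\eqref{eq:cap2}. Applying~\eqref{eq:weak} to it with $y=Au+kv$ gives a flow $f^{(2)}$ satisfying~\eqref{eq:cap2}. By~\eqref{eq:key},
\[
\Jw\le q_1J(f^{(1)})+q_2J(f^{(2)})\le\rho\hat J(f^*)\le\rho J^*.\qedhere
\]
\end{proof}

\subsection{Heterogeneous Networks}
We return to the two classes of Section~\ref{sec:model}, and let $\mu_l$ vary among links. The loss then has a larger exponent than in~\eqref{eq:order}. For affine delays, it is of order $\mu^{-2/3}$ instead of $\mu^{-1/2}$.

\begin{theorem}\label{thm:het}
Let $R=\mu^{-\beta(\beta+1)/(2\beta+1)}$. Over all networks with delays~\eqref{eq:bpr}, $\mu_l\in[\mu,1]$ and $\beta_l\le\beta$, the supremum of $\Jb/J^*$ lies between $R/32$ and $R$.
\end{theorem}
\begin{proof}
Let $\nu=\mu^{\beta/(2\beta+1)}$, so that $R=\nu^{-(\beta+1)}=(\nu/\mu)^\beta$. By Proposition~\ref{prop:lp}, some undifferentiated prices have an equilibrium $f$ with $f_l^h+\nu f_l^a\le y_l:=f_l^{h*}+\nu f_l^{a*}$ for all $l$. The social delay is a nonnegative combination of the terms $(f_l^h+f_l^a)(f_l^h+\mu_lf_l^a)^j$ with $0\le j\le\beta$. At $f$, such a term is at most
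\[
y_l^{j+1}\,\nu^{-1}\max\{1,\mu_l/\nu\}^j.
\]
The term is log--concave, so on the segment $f_l^h+\nu f_l^a=y_l$ it is smallest at an endpoint. At $f^*$, it is therefore at least
\[
y_l^{j+1}\min\{1,\nu^{-1}(\mu_l/\nu)^j\}.
\]
The ratio of the two bounds is at most $\nu^{-(\beta+1)}$ if $\mu_l\ge\nu$, and at most $\max\{\nu^{-1},(\nu/\mu)^\beta\}$ otherwise. Hence $J(f)\le RJ^*$.

For the lower bound, use Figure~\ref{fig:net} with $\nu$ human--driven vehicles from O to B and one unit of autonomous vehicles from O to C. Keep links 3 and 4 as in Example~\ref{ex:lower}, and take
\[
e_1=\varepsilon+(f_1^h+\mu f_1^a)^\beta,\qquad e_2=\varepsilon+\nu^\beta(f_2^h+f_2^a)^\beta.
\]
The two--link paths give $J^*\le\mu^\beta+\nu^{2\beta+1}+O(\varepsilon)=2\mu^\beta+O(\varepsilon)$. In an equilibrium under undifferentiated prices, let $t=f_1^a$. As in Example~\ref{ex:lower}, either $t=0$ or all human--driven vehicles use link~1. If $t=0$, then $J\ge\nu^\beta$. Otherwise,
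\begin{equation}\label{eq:hetlow}
J\ge\nu^\beta\big[\nu+t+(1-t)^{\beta+1}\big]\ge\nu^\beta\max\{\nu,1-\kappa\}.
\end{equation}
Letting $\varepsilon\to0$ proves the lower bound $R/32$ when $\nu\ge1/16$.

To cover the case $\nu<1/16$, we change the scale of the same instance. Let the human--driven demand be $h>0$ and the coefficient in $e_2$ be $\gamma$, where
\[
h^\beta=\gamma\beta,\qquad \gamma h^{\beta+1}=\mu^\beta .
\]
Thus $h=\beta^{1/(2\beta+1)}\nu$, and again $J^*\le2\mu^\beta+O(\varepsilon)$. The autonomous vehicles alone now incur a delay of at least $\gamma[\beta t+(1-t)^{\beta+1}]\ge\gamma/2$. This gives the ratio
\begin{equation}\label{eq:hetlow2}
\frac{\gamma}{4\mu^\beta}=\frac{R}{4\,\beta^{(\beta+1)/(2\beta+1)}},
\end{equation}
which is at least $R/32$ when $\beta\le60$.
\end{proof}

\begin{remark}[Restriction on Theorem~\ref{thm:het}]\label{rem:narrow}
The lower bound in Theorem~\ref{thm:het} must be narrowed from the form stated above and in the abstract. The proof gives the absolute constant $1/32$ only when $\beta\le60$ or $\mu^{\beta/(2\beta+1)}\ge1/16$. The latter holds for all $\mu\ge1/256$. For arbitrary $\mu$ and $\beta$, what is proved is the upper bound $R$, the lower bound~\eqref{eq:hetlow2}, and the lower bound $(1-\kappa)R/2$ from~\eqref{eq:hetlow}. These determine the worst--case factor up to a constant that depends on $\beta$. Theorems~\ref{thm:main}--\ref{thm:users} are not affected.
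\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}
We determined the worst--case cost of charging human--driven and autonomous vehicles alike in homogeneous networks with BPR delays. It equals $\rho(\mu,\beta)$ at both the best and the worst equilibrium, and prices that attain it can be found by convex programming. The three--node graph of Mehr and Horowitz is the worst case, and among strongly connected graphs it is the only obstruction to inducing an optimal equilibrium. For heterogeneous networks, we found the order in $\mu$ of the loss at the best equilibrium, and its exact value remains open. It would also be useful to compute the prices of Theorem~\ref{thm:users}(b) efficiently, and to learn how the guarantee changes when the size of the prices is limited.

\appendix
\section{Proof of Lemma~\ref{lem:const} and of Equations~\eqref{eq:order} and~\eqref{eq:affine}}\label{sec:app}

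\emph{The two identities.} Since $H(0)=k\kappa>k\kappa/\theta$, we have $\bar u>0$. If $S(\bar u)<\kappa$, then $H$ would be constant near $\bar u$, and decreasing $u$ would lower the objective in~\eqref{eq:rho}. So $S(\bar u)=H(\bar u)\ge\kappa$. The function $z\mapsto(kz-(k-1)\bar u)(1-z^\beta)$ is strictly log--concave on the part of $[0,1]$ where it is positive. It therefore has a unique maximizer $\zeta$, which lies in $(0,1)$. Define $A$ and $D$ from this $\zeta$. By uniqueness, $S$ is differentiable at $\bar u$, and
\begin{equation}\label{eq:Su}
S(\bar u)=\kappa D-(A-1)\bar u,\qquad S'(\bar u)=-(A-1).
\end{equation}
The subdifferential of $H$ at $\bar u$ is $\{-(A-1)\}$ if $S(\bar u)>\kappa$, and is $[-(A-1),0]$ if $S(\bar u)=\kappa$. By optimality it contains $-(\rho-1)$. Hence $\rho-1=q_2(A-1)$ for some $q_2\in(0,1]$, where $q_1=1-q_2$ is positive only if $S(\bar u)=\kappa$. This is the first identity in~\eqref{eq:const}. The second follows from
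\[
k\kappa/\theta=q_2(A-1)\bar u+q_2S(\bar u)+q_1\kappa=\kappa(q_1+q_2D).
\]

\emph{The bounds~\eqref{eq:order} and $A\le D$.} Taking $u=1$ in~\eqref{eq:rho} gives $k\kappa/\theta\le\rho-1+\kappa\le\rho$, which is the lower bound in~\eqref{eq:order}. Next, $\rho\le A<k$ and $S(u)\ge k\kappa-(k-1)u$. For $u\le\kappa$, the objective in~\eqref{eq:rho} is therefore at least $k\kappa-(k-\rho)u\ge\rho\kappa$. For $u\ge\kappa$, it is at least $(\rho-1)\kappa+\kappa=\rho\kappa$. Thus $k/\theta\ge\rho$. This is the upper bound in~\eqref{eq:order}, and together with the two identities it gives $A\le D$.

\emph{The inequality $q_1(D-1)\le A$.} Suppose that $q_1(D-1)>A$. Then $q_1>0$, so $S(\bar u)=\kappa$. By~\eqref{eq:Su} and $\bar u\le1$, we have $A-1\ge\kappa(D-1)$. Hence $A-\rho=q_1(A-1)>\kappa A$, that is, $\rho<(1-\kappa)A$. Since $(q_1+q_2D)/D\le(q_1+q_2A)/A$, we also have $k/\theta<(1-\kappa)D$. Put $\sigma=D/k\le1$ and $\xi=\zeta^\beta$. From $k^\beta=\rho\,(k/\theta)^\beta$, we obtain
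\begin{equation}\label{eq:contra}
1<(1-\kappa)^{\beta+1}A\sigma^\beta\le(1-\kappa)^{\beta+1}A\sigma.
\end{equation}
The stationarity condition for $\zeta$ is $k(1-\xi)=\beta\zeta^{\beta-1}(k\zeta-(k-1)\bar u)$, and the last factor equals $\kappa/(1-\xi)$ because $S(\bar u)=\kappa$. So $k(1-\xi)\sigma=\beta\xi$, and
\[
A\sigma=\xi(\sigma+\beta).
\]
If $\beta\ge2$, then $\kappa\ge3/8$, and the right side of~\eqref{eq:contra} is at most $(\beta+1)(5/8)^{\beta+1}<1$. If $\beta=1$, then $\kappa=1/4$ and $A\sigma=4\xi^2(1-\xi)+\xi\le43/27$, so the right side is at most $43/48$. Both cases contradict~\eqref{eq:contra}, which completes the proof of Lemma~\ref{lem:const}.

\emph{The affine case.} For $\beta=1$, we have $S(u)=(k-(k-1)u)^2/(4k)$ on $[0,1]$. This equals $\kappa=1/4$ at $u_0=\sqrt k/(\sqrt k+1)$, where its slope is $-(k-1)/(2\sqrt k)$. So for $\rho\le\rho_0:=1+(k-1)/(2\sqrt k)$, the minimum in~\eqref{eq:rho} is attained at $u_0$, and the equation reads
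\[
(\rho-1)u_0+\frac14=\frac{k}{4\rho}.
\]
At $\rho=\rho_0$, the left side is at least the right side, because this inequality reduces to $(3\sqrt k-1)(\sqrt k-1)\ge0$. The solution therefore lies in $(1,\rho_0]$, and solving the quadratic gives~\eqref{eq:affine}.

\end{document}
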